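# Learning to consume under income disasters: linear rules are harder to learn than the rational one

Claude

*Autonomous unpublished manuscript*

**Abstract**

I determine how fast a liquidity constrained consumer can learn a consumption rule from $n$ independent observations of her income. She has constant relative risk aversion $\theta>1$, her discount and interest factors satisfy $\beta R<1<R$, her initial wealth is one, and her income lies in $[\eta,1]$ for a small known floor $\eta$. Losses are expected certainty-equivalent losses in the worst case over income distributions. If she must use a linear rule, her smallest attainable loss relative to the *best linear rule* has exact order $\min\{1,(\eta^{1-\theta}/n)^{1/2}\}$. If she may use any rule, her smallest attainable loss relative to the *fully rational rule* has exact order $\min\{n^{-1/\theta},\eta^{1-\theta}/n\}$. Thus, without a positive floor, the rational rule can be learned uniformly over income distributions and the best linear rule cannot.

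**Key Words:** Adaptive learning, bounded rationality, consumption function, minimax rates, rare disasters

**JEL classification:** C44, C61, D83, E21

## 1 Introduction

Models of bounded rationality often replace the optimal consumption function by a linear rule. One reason is that two coefficients seem easier to learn than a function. Allen and Carroll (2001) find that a linear rule can be almost optimal, although trial and error finds it very slowly. Howitt and Özak (2009) obtain fast convergence in simulations when consumers respond to errors in their Euler equation.

Özak (2013) studies this HO-algorithm analytically. He states a rate of convergence to an optimal linear rule (Corollary 4.2) and a faster rate under social learning (Theorem 5.4). His constants depend on the income distribution, and he singles out a positive income floor as his most restrictive hypothesis. This leaves open whether a better algorithm could learn faster, or could give a guarantee that does not depend on the floor.

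In this paper I answer both questions, for all algorithms at once and in the worst case over income distributions. I consider an impatient consumer with constant relative risk aversion (CRRA) $\theta>1$ and i.i.d. income in $[\eta,1]$. For small $\eta$, the best attainable certainty-equivalent losses are as follows, up to constants that depend only on preferences and the interest rate.

| Rules allowed | Benchmark | Loss after $n$ observations | Observations needed for a small loss $\varepsilon$ |
|---|---|---|---|
| Linear | Best linear rule | $\min\{1,\sqrt{\eta^{1-\theta}/n}\}$ | $\eta^{1-\theta}/\varepsilon^{2}$ |
| All | Rational rule | $\min\{n^{-1/\theta},\ \eta^{1-\theta}/n\}$ | $\min\{\varepsilon^{-\theta},\ \eta^{1-\theta}/\varepsilon\}$ |

The first row contains no approximation error, since its benchmark is itself linear. Even so, the loss in the second row is at most of the order of the square of the loss in the first. Linearity saves computation, but it costs experience.

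The reason is that an unrestricted consumer can cheaply insure against a disaster she has never seen, by always saving a little. A linear rule can do so only by moving its kink, which also distorts ordinary saving. Its user must therefore estimate the probability of the disaster.

I add two results. First, the delay of order $\eta^{1-\theta}$ also applies to Özak's steady-state notion of optimality, for rules whose wealth dynamics contract uniformly. Second, attaching a minimum balance to the linear rule removes the need for a floor.

Several of the ideas I use have precedents. Geweke (2001) and Weitzman (2007) show how sensitive CRRA expected utility is to unknown tails. My unrestricted algorithm adds one fictitious observation at the floor, in the manner of Laplace's rule of succession. When $\eta=0$ it produces the buffer-stock consumer of Carroll (1997), who attaches a small probability to zero income. In statistical learning it is known that nonconvex classes can force slow rates (Lee, Bartlett and Williamson, 1998). It is also known that leaving the class can improve the dependence on its scale (Hazan, Koren and Levy, 2014; Foster et al., 2018). Those results concern static prediction.

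Closer in subject are the sample bounds for inventory control of Levi, Roundy and Shmoys (2007) and Cheung and Simchi-Levi (2019). Wang, Blanchet and Glynn (2026) obtain fast minimax rates in stochastic control under regularity conditions on the optimal action-value function. Here the slope and curvature of that function are unbounded as the floor vanishes, and this determines the rates. Besbes and Rieger (2026) show that risk aversion changes the minimax rate in the newsvendor problem, through the randomness of the learned order. Mortensen and Talebi (2026) give impossibility results for recursive risk criteria in Markov decision processes. To my knowledge, neither row of the table has been established before.

Section 2 describes the model and section 3 the learning problem. Section 4 gives the two rates, section 5 contains extensions, and section 6 concludes. Complete proofs are in the appendix.

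## 2 The model

A consumer with wealth $w_t$ consumes $c_t\in[0,w_t]$ and saves $s_t=w_t-c_t$. Then
$$w_{t+1}=Rs_t+y_{t+1}.$$
Unless stated otherwise, $w_0=1$.

**Assumption A.** Incomes are independent draws from a distribution $\Gamma$ in $\mathcal P_\eta$, the set of all distributions on $[\eta,1]$, where $0\le\eta<1$.

**Assumption B.** Period utility is $-\ell(c)$, where $\ell(c)=c^{1-\theta}/(\theta-1)$ and $\theta>1$. The discount factor $\beta>0$ satisfies $\beta R<1<R$.

These assumptions hold throughout. I call $\Gamma$ *smooth* if it has a strictly positive, infinitely differentiable density on $[\eta,1]$. If $\eta>0$, a smooth distribution meets Özak's conditions on income.

The letter $C$ denotes positive constants that depend only on $(\theta,\beta,R)$ and may change from line to line. I write $A\asymp B$ if $B/C\le A\le CB$. Let
$$g=(\beta R)^{1/\theta},\qquad \rho=1-\frac1R,\qquad \mu=1-\frac gR,\qquad W=\frac1{1-g}.$$

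A *rule* is a measurable function with $0\le c(w)\le w$. Its *cost* is minus its expected lifetime utility,
$$J(c,w,\Gamma)=E\sum_{t\ge0}\beta^t\ell(c(w_t)),\qquad w_0=w.$$
I omit $w$ when it equals one. As in Özak (2013), the linear rules are
$$c_\alpha(w)=\min\{\alpha_0+\alpha_1w,\ w\},\qquad \alpha\in\Lambda=[0,1/R]\times[\rho,1].$$
They save $s_\alpha(w)=((1-\alpha_1)w-\alpha_0)_+$. Both $c_\alpha$ and $s_\alpha$ are nondecreasing, and $c_\alpha(w)\ge\rho w$. I write $J(\alpha,w,\Gamma)$ for the cost of $c_\alpha$.

Let $\mathcal C$ be the set of rules such that $\mu h\le c(w+h)-c(w)\le h$ for all $w,h\ge0$. The following facts about the rational solution are essentially standard.

**Theorem 2.1.** *For each $G\in\mathcal P_0$ there is a rule $c_G\in\mathcal C$ that is optimal among all feasible plans. Its cost $V_G$ satisfies $V_G'=-c_G^{-\theta}$ and $\ell\le V_G\le\mu^{-\theta}\ell$. With $s=w-c_G(w)$,*
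$$c_G(w)^{-\theta}\ge\beta R\int c_G(Rs+y)^{-\theta}\,dG(y),\tag{2.1}$$
*with equality if $s>0$. The rule $c_G$ is nondecreasing in $G$ under first-order stochastic dominance.*

## 3 Learning

The consumer knows $\theta,\beta,R$ and $\eta$, but not $\Gamma$. An *algorithm* is a measurable, possibly randomized, map from $n$ observed incomes to a rule. I put no limit on memory or computation.

Since income is exogenous, past wealth, consumption and regret carry no further information about $\Gamma$. So the definition includes the HO-algorithm and its backward looking variants, with any gains, matrices, projection facility and initial conditions that do not depend on $\Gamma$. It excludes Özak's forward looking variant, in which $\Gamma$ is known.

I evaluate a learned rule by the constant consumption that is as good as following it forever, with fresh income draws. This certainty equivalent is proportional to $J^{-1/(\theta-1)}$. The proportional losses relative to the two benchmarks are therefore
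$$L^{\rm lin}(c,\Gamma)=1-\left(\frac{\inf_{\alpha\in\Lambda}J(\alpha,\Gamma)}{J(c,\Gamma)}\right)^{\frac1{\theta-1}},\qquad L^*(c,\Gamma)=1-\left(\frac{V_\Gamma(1)}{J(c,\Gamma)}\right)^{\frac1{\theta-1}}.$$

The linear rule $c(w)=\mu w$ costs $\mu^{-\theta}\ell(1)$ when income is always zero, and no more otherwise. Hence both benchmarks lie in $[\ell(1),\mu^{-\theta}\ell(1)]$. For a rule that costs at least its benchmark, it follows that
$$\text{loss}\asymp\min\{1,\ \text{cost}-\text{benchmark}\}.\tag{3.1}$$

The best attainable guarantees are
$$\mathcal R^{\rm lin}_n(\eta)=\inf_{\hat\alpha}\sup_{\Gamma\in\mathcal P_\eta}E\,L^{\rm lin}(c_{\hat\alpha},\Gamma),\qquad \mathcal R^*_n(\eta)=\inf_{\hat c}\sup_{\Gamma\in\mathcal P_\eta}E\,L^*(\hat c,\Gamma).$$
The first infimum is over algorithms with values in $\Lambda$, and the second is over all algorithms.

Two algorithms will attain these values up to constants. The *empirical linear algorithm* minimizes $J(\alpha,\Gamma_n)$, where $\Gamma_n$ is the empirical distribution. The *cautious algorithm* chooses $c_{\hat\Gamma}$, where
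$$\hat\Gamma=\frac{\delta_\eta+\delta_{y_1}+\dots+\delta_{y_n}}{n+1}$$
and $\delta_y$ is the point mass at $y$.

The extra observation matters. Suppose income is zero with probability $1/(2n)$ and one otherwise. With probability at least $1/2$ the sample contains only ones. In that event $c_{\Gamma_n}$ saves nothing at $w=1$, and its loss is one.

## 4 Rates of Convergence and Optimality

I use the convention $0^{1-\theta}=\infty$. The constant $\eta_0>0$ below depends only on $(\theta,\beta,R)$.

**Theorem 4.1.** *For all $n\ge1$ and $0\le\eta\le\eta_0$,*
$$\mathcal R^{\rm lin}_n(\eta)\asymp\min\left\{1,\sqrt{\eta^{1-\theta}/n}\right\}.$$
*If $\eta>0$, the empirical linear algorithm attains this order, and the lower bound holds even among smooth distributions.*

The lower bound rests on the following example. Ordinary income is $g^2$, and with probability $\lambda/\ell(\eta)$ it falls to $\eta$. Starting from $w_0=1$, the consumer runs down her wealth. A good linear rule either reaches the liquidity constraint early, and is exposed to the disaster, or distorts consumption in order to postpone that date. Intermediate levels of exposure are strictly worse. At some $\lambda$ the two groups of rules tie. Near the tie, choosing the wrong group has a first-order cost, while the sample reveals $\lambda$ only up to an error of order $\sqrt{\ell(\eta)/n}$.

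The example also shows that lifetime utility need not be concave in $\alpha$. The proof of Theorem 4.1 in Özak (2013) uses such concavity, so none of my arguments relies on that theorem.

**Theorem 4.2.** *For all $n\ge1$ and $0\le\eta\le\eta_0$,*
$$\mathcal R^*_n(\eta)\asymp\min\left\{n^{-1/\theta},\ \eta^{1-\theta}/n\right\}.$$
*The cautious algorithm attains this order. If $\eta>0$, the lower bound holds even among smooth distributions.*

To see where the exponent comes from, note that $n$ observations cannot exclude a zero income event of probability $1/n$. Saving a small amount $s$ against it costs about $s$ and leaves an expected disutility of about $s^{1-\theta}/n$. These balance at $s=n^{-1/\theta}$. The work lies in showing that no other distribution is harder and that errors do not accumulate over the infinite horizon. Proposition A.4 does this with a deterministic bound that is quadratic in the error of the estimated distribution function.

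Inverting the two rates gives the required amount of experience.

**Corollary 4.3.** *Let $\eta\le\eta_0$ and let $\varepsilon$ be below a constant that depends only on $(\theta,\beta,R)$. The least $n$ with $\mathcal R^{\rm lin}_n(\eta)\le\varepsilon$ is of order $\eta^{1-\theta}\varepsilon^{-2}$, and no such $n$ exists if $\eta=0$. The least $n$ with $\mathcal R^*_n(\eta)\le\varepsilon$ is of order $\min\{\varepsilon^{-\theta},\eta^{1-\theta}\varepsilon^{-1}\}$.*

## 5 Extensions and Variations

### 5.1 Optimality in a steady state

Özak calls a rule optimal if no linear rule does better when initial wealth is drawn from the rule's own stationary distribution. Fix $r\in(0,1)$ and let $\Lambda_r=\{\sigma\in\Lambda:R(1-\sigma_1)\le r\}$. For $\sigma\in\Lambda_r$ the wealth recursion is an $r$-contraction. It therefore has a unique stationary distribution $\pi_\sigma$, supported in $[\eta,1/(1-r)]$. Define
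$$L^{\rm ss}(\sigma,\Gamma)=1-\left(\frac{\min_{\alpha\in\Lambda}\int J(\alpha,w,\Gamma)\,\pi_\sigma(dw)}{\int J(\sigma,w,\Gamma)\,\pi_\sigma(dw)}\right)^{\frac1{\theta-1}}.$$
This loss vanishes exactly when $\sigma$ is optimal in Özak's sense.

**Theorem 5.1.** *There is $k>0$, depending only on $(\theta,\beta,R,r)$, with the following property. If $0<\eta\le k$ and $n\le k\eta^{1-\theta}$, then every algorithm with values in $\Lambda_r$ has $E\,L^{\rm ss}\ge k$ under some smooth $\Gamma\in\mathcal P_\eta$.*

### 5.2 A minimum balance

A small change in the rule removes the need for a floor. Let the consumer set aside an amount $b$, consume only the interest on it, and apply a linear rule to the rest:
$$c_{\alpha,b}(w)=\rho b+c_\alpha(w-b),\qquad w\ge b.$$
Her wealth then never falls below $b$.

**Theorem 5.2.** *Let $b=\frac12n^{-1/(\theta+1)}$, and let $\hat\alpha$ minimize $J(c_{\alpha,b},\Gamma_n)$ over $\Lambda$. Then for every $\Gamma\in\mathcal P_0$,*
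$$E\max\{0,L^{\rm lin}(c_{\hat\alpha,b},\Gamma)\}\le Cn^{-1/(\theta+1)}.$$

She still learns only two coefficients. I do not claim that this exponent is the best possible for such rules.

### 5.3 Social learning

Suppose $N$ consumers draw incomes independently from the same $\Gamma$ and communicate in any way. After $t$ periods, each consumer's rule is the output of an algorithm with $n=Nt$. Hence:

**Corollary 5.3.** *If $\eta\le\eta_0$ and the consumers use linear rules, each has a worst-case expected loss $L^{\rm lin}$ of at least $C^{-1}\min\{1,\sqrt{\eta^{1-\theta}/(Nt)}\}$. Pooling all observations attains this order.*

## 6 Conclusions

For an impatient consumer with CRRA coefficient above one, no improvement of the HO-algorithm that keeps its linear rules can have a uniform guarantee free of the income floor. With a small fixed floor, none can guarantee a loss that falls faster than $n^{-1/2}$. Both limits come from the form of the rule, since an unrestricted consumer escapes both.

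These are worst-case results, and learning may be much faster under a particular income distribution. I have not treated $\theta\le1$ or persistent income, and I have not optimized the dependence of the constants on $(\theta,\beta,R)$.

## Appendix A: Proofs

### A.1 The rational solution

I use the operator of Coleman (1990). Li and Stachurski (2014) show that it contracts in marginal utility, whereas I need a contraction in relative consumption.

For $c\in\mathcal C$ let $V_c(w)=\int_w^\infty c(z)^{-\theta}dz$. Then $V_c'$ is locally Lipschitz on $(0,\infty)$, and
$$\ell\le V_c\le\mu^{-\theta}\ell,\qquad V_c''(z)\asymp z^{-\theta-1}\ \text{ a.e.}\tag{A.1}$$
For $G\in\mathcal P_0$ and $0\le s<w$, put
$$Q_{G,c}(w,s)=\ell(w-s)+\beta\int V_c(Rs+y)\,dG(y).$$
For $M\in\{W,\infty\}$, let $d_M(c_1,c_2)$ be the supremum of $|\log(c_1(w)/c_2(w))|$ over real $w$ with $0<w\le M$.

**Lemma A.1.** *The function $Q_{G,c}(w,\cdot)$ has a unique minimizer $s$. The rule $\mathcal K_Gc(w)=w-s$ belongs to $\mathcal C$ and is nondecreasing in $c$ and $G$. The minimum equals $V_{\mathcal K_Gc}(w)$, and*
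$$d_M(\mathcal K_Gc_1,\mathcal K_Gc_2)\le(1-\mu)\,d_M(c_1,c_2).$$

*Proof.* For $s>0$ the derivative of $Q_{G,c}$ in $s$ is $(w-s)^{-\theta}-H(s)^{-\theta}$, where
$$H(s)=\Big(\beta R\int c(Rs+y)^{-\theta}dG\Big)^{-1/\theta}.$$
Set $H(0)=0$ if the integral diverges at $s=0$. Then $H$ is continuous, and the reverse Minkowski inequality gives
$$H(s+h)\ge H(s)+\nu h,\qquad \nu=\mu R/g=\mu/(1-\mu).$$
The minimizer is zero if $w\le H(0)$, and solves $s+H(s)=w$ otherwise. It is thus nondecreasing in $w$ with Lipschitz constant $1/(1+\nu)=1-\mu$, so $\mathcal K_Gc\in\mathcal C$. Monotonicity in $c$ and $G$ follows from that of $H$.

The minimum is convex in $w$, and it is touched from above at $w$ by the differentiable function $Q_{G,c}(\cdot,s)$. So its derivative is $-(\mathcal K_Gc)^{-\theta}$. It vanishes at infinity, and therefore equals $V_{\mathcal K_Gc}$.

For the contraction, let $\lambda=\exp d_M(c_1,c_2)$, $w\le M$, $a_i=\mathcal K_Gc_i(w)$ and $s_i=w-a_i$. Say $a_1>a_2$, so that $s_2>s_1\ge0$. Since $Rs_1+y\le gw+1\le M$,
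$$a_1\le H_1(s_1)\le\lambda H_2(s_1)\le\lambda\big(a_2-\nu(a_1-a_2)\big).$$
Hence $a_1/a_2\le\lambda/(1-\mu+\mu\lambda)\le\lambda^{1-\mu}$. ∎

*Proof of Theorem 2.1.* The space $(\mathcal C,d_\infty)$ is complete, so $\mathcal K_G$ has a unique fixed point $c_G$, and $V=V_{c_G}$ solves the Bellman equation. Since $V\ge0$, iterating that equation shows that $c_G$ costs at most $V$. For any plan of finite cost,
$$V(w_0)\le E\sum_{t<T}\beta^t\ell(c_t)+\beta^TE\,V(w_T).$$
The last term is at most $\mu^{-\theta}\beta^TE\ell(c_T)$, which tends to zero. So $c_G$ is optimal. Inequality (2.1) is the first-order condition. Monotonicity in $G$ passes to the limit of the iterates of $\mathcal K_G$. ∎

### A.2 Two statistical lemmas

The first is Le Cam's two-point method (Tsybakov, 2009, ch. 2).

**Lemma A.2.** *Suppose the losses of every admissible rule under $\Gamma_1$ and $\Gamma_2$ are nonnegative and sum to at least $\varepsilon$. If the laws of the two samples are within $1/2$ in total variation, every algorithm has expected loss at least $\varepsilon/4$ under one of the distributions. The condition on total variation holds if both distributions are supported on the same two points, give one of them probabilities $p_1\le1/2$ and $p_2$, and $n(p_2-p_1)^2\le p_1/4$.*

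*Proof.* Integrate the sum of the losses against the minimum of the two laws, which has mass at least $1/2$. In the two-point case the Kullback–Leibler divergence is at most $n(p_2-p_1)^2/(p_1(1-p_1))\le1/2$, and Pinsker's inequality applies. ∎

**Lemma A.3.** *Fix $B>0$ and $\Gamma\in\mathcal P_\eta$. There is a function $\zeta$ of the sample, with $E\zeta\le C\sqrt{B/n}$, for which the following holds. Consider any plan in which each $c_t(y_1,\dots,y_t)$ is continuous, nondecreasing in every income, and satisfies $\ell(c_t)\le B$. If $J(G)$ denotes its cost under $G$, then*
$$\Big|\big(\tfrac1{1-\beta}+J(\Gamma_n)\big)^{1/4}-\big(\tfrac1{1-\beta}+J(\Gamma)\big)^{1/4}\Big|\le C\zeta.$$

*Proof.* Let $F$ and $F_n$ be the distribution functions of $\Gamma$ and $\Gamma_n$, and put
$$\zeta=\sup_y\frac{B\,|F_n(y)-F(y)|}{(1+BF(y))^{3/4}}.$$
Represent $F_n$ as $\mathbb U_n\circ F$, where $\mathbb U_n$ is a uniform empirical distribution function. Apply Doob's inequality to the martingale $(\mathbb U_n(u)-u)/(1-u)$ on $[0,1/2]$, and use symmetry on $[1/2,1]$. This gives $E\sup_{u\le v}|\mathbb U_n(u)-u|^2\le16v/n$. Splitting into the ranges $2^j\le1+Bu<2^{j+1}$,
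$$E\zeta^2\le\sum_{j\ge0}B^22^{-3j/2}\,\frac{16\cdot2^{j+1}}{Bn}\le\frac{CB}n.$$

Let $f:[\eta,1]\to[0,B]$ be continuous and nonincreasing. The measure $-df/B$ has mass at most one. Integration by parts and Hölder's inequality give
$$\Big|\int f\,d(\Gamma_n-\Gamma)\Big|\le\zeta\int(1+BF)^{3/4}\frac{-df}B\le\zeta\Big(1+\int f\,d\Gamma\Big)^{3/4}.$$

Fix the sample and a date $t$. Let $v_j$ be the expectation of $1+\ell(c_t)$ when the first $j$ incomes are drawn from $\Gamma_n$ and the rest from $\Gamma$, all independently. Apply the last display to the $j$th income, and average over the others with Jensen's inequality. The result is $|v_j-v_{j-1}|\le\zeta v_{j-1}^{3/4}$, so $|v_j^{1/4}-v_{j-1}^{1/4}|\le\zeta$. Hence $|v_t^{1/4}-v_0^{1/4}|\le t\zeta$. Minkowski's inequality with exponent four and weights $\beta^t$ gives the claim, with $C=(\sum_t\beta^tt^4)^{1/4}$. ∎

### A.3 Proof of Theorem 4.1

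The statements about smooth distributions, here and in the other theorems, are proved in section A.7. It suffices to treat $\eta>0$, since losses are at most one and $\mathcal P_0$ contains every $\mathcal P_\eta$.

**Upper bound.** Every linear rule generates a plan that satisfies Lemma A.3 with $B=\ell(\rho\eta)$. Its cost is continuous in $\alpha$, so minimizers exist. Apply the lemma to the empirical minimizer and to the true one. Since the benchmark is bounded, the excess cost is at most $C\zeta$ when $\zeta\le1$. By (3.1), the loss is always at most $C\min\{1,\zeta\}$. Take expectations.

**Lower bound.** Let $a=g^2$.

*Step 1: constant income.* Let $w_t(\alpha)$, $s_t(\alpha)$ and $J_0(\alpha)$ be wealth, saving and cost when income always equals $a$. They are continuous in $\alpha$ and do not depend on $\eta$. Since $w_t\ge a$, once saving is zero it stays zero.

Consider the plan that saves $s^\circ=g(1-g)/(R+g)$ at date 0 and nothing afterwards. It has $c_1=a+Rs^\circ=gc_0<g$, and $c_t=a$ for $t\ge2$. So the Euler equation holds at date 0 and the Euler inequality holds at all later dates. By strict convexity it is the unique optimal plan. It is generated by the saving rule $\frac g{R+g}(w-g)_+$, whose coefficients belong to $\Lambda$.

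Every minimizer of $J_0$ therefore has $s_0>0$, $s_1=0$ and $w_2=a<w_1$. These facts imply $\alpha_1<1$ and $(1-\alpha_1)w_2-\alpha_0<0$. Hence $s_2=0$ in a neighborhood of every minimizer. By compactness there is $v>0$ such that
$$s_2(\alpha)>0\quad\Longrightarrow\quad J_0(\alpha)\ge\min J_0+v.\tag{A.2}$$

*Step 2: exposure to a disaster.* Assume $\eta\le\rho a$. Let $J_\lambda(\alpha)$ be the cost under $(1-p)\delta_a+p\delta_\eta$, where $p=\lambda/\ell(\eta)$. Define
$$e_t(\alpha)=\frac{\ell\big(c_\alpha(Rs_t(\alpha)+\eta)\big)}{\ell(\eta)},\qquad X(\alpha)=\sum_{t\ge0}\beta^{t+1}e_t(\alpha).$$
If $Rs_t+\eta\le w_t$, saving at wealth $Rs_t+\eta$ is at most $s_t$, so consumption is at least $\eta$. Otherwise consumption is at least $\rho a\ge\eta$. Using also $c_\alpha(w)\ge\rho w$,
$$0\le e_t\le1,\qquad e_t=1\ \text{ if }s_t=0,\qquad e_t\le(\rho Rs_t/\eta)^{1-\theta}.\tag{A.3}$$
In particular, $X$ is continuous in $\alpha$.

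The expectation $E\ell(c_t)$ is multilinear in the disaster probabilities of dates $1,\dots,t$, and $0\le\ell(c_t)\le\ell(\rho\eta)$. Its second derivative in $p$ is therefore at most $2t^2\ell(\rho\eta)$ in absolute value. So the second derivative of the cost in $p$ is $O(\ell(\eta))$.

The first derivative at $p=0$ is the sum over $j\ge1$ of the change in cost caused by a single disaster at date $j$. That change is $\beta^j\big(\ell(\eta)e_{j-1}+O(1)\big)$, because earlier consumption is unaffected and every other consumption involved is at least $\rho a$. Consequently, as $\eta\to0$,
$$\partial_\lambda J_\lambda(\alpha)=X(\alpha)+o(1),\qquad J_\lambda(\alpha)=J_0(\alpha)+\lambda X(\alpha)+o(1),\tag{A.4}$$
uniformly over $\alpha\in\Lambda$ and bounded $\lambda$.

*Step 3: intermediate exposure is suboptimal.* Put $x_T=\sum_{t\ge T}\beta^{t+1}$ and $\omega=(x_2-x_3)/3$. Define the compact sets
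$$\mathcal A=\{\alpha:X(\alpha)\ge x_3+2\omega\},\qquad \mathcal B=\{\alpha:X(\alpha)\le x_3+\omega\}.$$
The minimizers of $J_0$ lie in $\mathcal A$. The rule $\alpha^\circ=(0,\rho)$ saves $w/R$. So $X(\alpha^\circ)=o(1)$, and $\alpha^\circ\in\mathcal B$ for small $\eta$.

If $\alpha\notin\mathcal A$, then $X(\alpha)<x_2$, so $s_0,s_1,s_2>0$. Let $\alpha'=(1-\sqrt\eta)\alpha+\sqrt\eta\,\alpha^\circ$. This rule saves at least as much as $\alpha$ at every wealth level, so $w_t(\alpha')\ge w_t(\alpha)$. It follows that $s_t(\alpha')\ge\sqrt\eta\,a/R$ for $t\le2$. By (A.3), $X(\alpha')\le x_3+o(1)$. By uniform continuity, $J_0(\alpha')=J_0(\alpha)+o(1)$. Therefore, uniformly,
$$\alpha\notin\mathcal A\cup\mathcal B\quad\Longrightarrow\quad J_\lambda(\alpha)-\min_\Lambda J_\lambda\ge\lambda\omega-o(1).\tag{A.5}$$

*Step 4: a tie.* Let $D(\lambda)=\min_{\mathcal A}J_\lambda-\min_{\mathcal B}J_\lambda$, which is continuous. Put $\lambda_1=v/(2x_0)$, and fix $\lambda_2>\lambda_1$ with $\lambda_2x_3>J_0(\alpha^\circ)+1$. Neither number depends on $\eta$.

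For small $\eta$, (A.2) and (A.4) give $D(\lambda_1)<0$, and comparison with $\alpha^\circ$ gives $D(\lambda_2)>0$. So $D(\lambda^*)=0$ for some $\lambda^*\in(\lambda_1,\lambda_2)$. For small $\eta$, the derivative estimate in (A.4) also gives
$$D(\lambda')-D(\lambda)\ge\tfrac\omega2(\lambda'-\lambda),\qquad 0\le\lambda<\lambda'\le2\lambda_2.$$

*Step 5: two indistinguishable distributions.* Let $\lambda_\pm=\lambda^*\pm\Delta$, where
$$\Delta=\min\left\{\lambda_1/2,\ \sqrt{\lambda_1\ell(\eta)/(32n)}\right\}.$$
Rules in $\mathcal A$ have excess cost at least $\omega\Delta/2$ under $\lambda_+$. Rules in $\mathcal B$ have at least that excess cost under $\lambda_-$. By (A.5), for small $\eta$ all other rules have excess cost at least $\lambda_1\omega/4\ge\omega\Delta/2$ under both. By (3.1), the two losses of any linear rule sum to at least $\Delta/C$.

The probabilities $p_\pm=\lambda_\pm/\ell(\eta)$ are at most $1/2$ for small $\eta$, and $n(p_+-p_-)^2\le p_-/4$. Lemma A.2 now gives the lower bound. None of the restrictions on $\eta$ involved $n$. ∎

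At $\lambda^*$ the set of best linear rules meets both $\mathcal A$ and $\mathcal B$ and lies in their union. It is thus disconnected, so lifetime utility is not concave in $\alpha$. By section A.7, concavity also fails for some smooth distributions, since a limit of concave functions is concave.

### A.4 Proof of Theorem 4.2

**Proposition A.4.** *Let $\Gamma,\hat\Gamma\in\mathcal P_\eta$ have distribution functions $F,\hat F$, with $\hat F(\eta)>0$. Let $\hat c=c_{\hat\Gamma}$ and $\hat s(w)=w-\hat c(w)$. Define*
$$\chi=\frac{(\hat F-F)^2}{\hat F+F},\qquad T(x)=\int_\eta^1\frac{\chi(y)}{(x+y)^\theta}\,dy,\qquad S=\sup_{0<w\le W}w^{\theta-1}\,T(R\hat s(w)).$$
*There is a constant $C$ such that, if $CS<1$,*
$$(1-CS)\,J(\hat c,w,\Gamma)\le V_\Gamma(w)\qquad\text{for all }w\in(0,W].$$

*Proof.* Fix $w\in(0,W]$. Write $s=\hat s(w)$, $\hat V=V_{\hat\Gamma}$, $V=V_\Gamma$ and $c=c_\Gamma$. Since $\hat\Gamma$ has an atom at $\eta$, (2.1) gives $Rs+\eta>0$. Consider three convex functions of saving,
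$$\hat Q=Q_{\hat\Gamma,\hat c}(w,\cdot),\qquad \tilde Q=Q_{\Gamma,\hat c}(w,\cdot),\qquad Q=Q_{\Gamma,c}(w,\cdot),$$
with minimizers $s$, $\tilde s$ and $s^*$.

*Step 1: the error in one decision.* I claim that
$$\tilde Q(s)-\tilde Q(\tilde s)\le C\,T(Rs).\tag{A.6}$$
Assume $s\ne\tilde s$. Let $v=(s+\tilde s)/2$, $v'=(s+v)/2$, and
$$Y=[\tilde Q(s)-\tilde Q(v)]+[\hat Q(v)-\hat Q(s)].$$
By convexity and the optimality of $s$ for $\hat Q$, the left side of (A.6) is at most $2Y$.

Put $x=R\min\{s,v\}$, $h=R|s-v|$ and $f(y)=\hat V(x+y)-\hat V(x+h+y)$. The terms in current consumption cancel in $Y$, so
$$Y=\beta\Big|\int f\,d(\Gamma-\hat\Gamma)\Big|\le\int_\eta^1|F-\hat F|\,|f'|\,dy.\tag{A.7}$$

Next I bound $Y$ from below. Since $\tilde Q(v')\ge\tilde Q(v)$ and $\hat Q(v')\ge\hat Q(s)$,
$$Y\ge[\tilde Q(s)+\tilde Q(v)-2\tilde Q(v')]+[\hat Q(s)+\hat Q(v)-2\hat Q(v')].$$
Let $\psi(z)=z^{-\theta-1}\min\{h,z\}^2$. By (A.1),
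$$\hat V(z)+\hat V(z+h)-2\hat V(z+h/2)=\int_0^h\min\{u,h-u\}\,\hat V''(z+u)\,du\ge\psi(z)/C.$$
As $\ell$ is convex, it follows that
$$\int\psi(x+y)\,d(\Gamma+\hat\Gamma)\le CY.\tag{A.8}$$

With $z=x+y$, (A.1) also gives $|f'(y)|\le Cz^{-\theta-1}\min\{h,z\}$. Moreover $-\psi'(z)\ge(\theta-1)\psi(z)/z$ for $z\ne h$. Hence $f'(y)^2z^\theta\le-C\psi'(z)$ almost everywhere. Integration by parts and (A.8) yield
$$\int_\eta^1(F+\hat F)\,f'^2\,(x+y)^\theta\,dy\le C\int\psi(x+y)\,d(\Gamma+\hat\Gamma)\le CY.$$
The Cauchy–Schwarz inequality in (A.7) now gives $Y^2\le C\,T(x)\,Y$. Since $x\ge Rs/2$, we have $T(x)\le2^\theta T(Rs)$. This proves (A.6).

*Step 2: the error in the rule.* The function $\tilde Q$ is strongly convex with modulus $\theta w^{-\theta-1}$. So (A.6) gives $|s-\tilde s|\le C\sqrt S\,w$. Both consumptions are at least $\mu w$, and $w$ was arbitrary, so $d_W(\hat c,\mathcal K_\Gamma\hat c)\le C\sqrt S$. By Lemma A.1,
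$$\epsilon:=d_W(\hat c,c)\le\mu^{-1}d_W(\hat c,\mathcal K_\Gamma\hat c)\le C\sqrt S.$$
Since also $\epsilon\le\log(1/\mu)$, we have $|\hat V'-V'|\le C\epsilon|V'|$ on $(0,W]$.

*Step 3: the true cost of one decision.* Let $A=Q(s)-Q(s^*)$ and
$$I=\beta\int[V(Rs+y)-V(Rs^*+y)]\,d\Gamma.$$
The integrand has constant sign, and its arguments are at most $gW+1=W$. So replacing $V$ by $\hat V$ changes $I$ by at most $C\epsilon|I|$. Also,
$$|I|\le A+|\ell(\hat c(w))-\ell(c(w))|\le A+C\epsilon w^{1-\theta}.$$
Thus
$$A\le\tilde Q(s)-\tilde Q(s^*)+C\epsilon|I|\le CSw^{1-\theta}+C\epsilon A+C\epsilon^2w^{1-\theta}.$$
If $S$ is below a suitable constant, this gives $A\le CS\,\ell(w)\le CS\,\ell(\hat c(w))$.

*Step 4: the lifetime cost.* Since $Q(s^*)=V(w)$, Step 3 says that
$$(1-CS)\,\ell(\hat c(w))+\beta\int V(R\hat s(w)+y)\,d\Gamma\le V(w).$$
Under $\hat c$ wealth stays in $(0,W]$. Iterate this inequality and use $V\ge0$. Finally, enlarge $C$ so that $CS<1$ implies the restriction on $S$ in Step 3. ∎

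**Upper bound.** By Proposition A.4, and since losses are at most one, the cautious algorithm has $L^*\le CS$. I bound $ES$ in two ways.

First, $(n+1)\hat F(y)-1$ is binomial with parameters $n$ and $F(y)$. So $E(\hat F-F)^2\le(nF+1)/(n+1)^2$, while $\hat F+F\ge(nF+1)/(n+1)$. Hence $E\chi(y)\le1/(n+1)$, and
$$ES\le W^{\theta-1}E\,T(0)\le C\eta^{1-\theta}/n.$$

For the second bound, generate the sample from uniform variables with order statistics $U_{(k)}$. Set $U_{(0)}=0$, $U_{(n+1)}=1$ and $D_k=(n+1)U_{(k)}-k$. For every positive integer $j$,
$$E|D_k|^{2j}\le C_jk^j.$$
To see this, write $U_{(k)}=\Sigma_k/\Sigma_{n+1}$, where the $\Sigma_k$ are partial sums of independent standard exponential variables. The ratio is independent of $\Sigma_{n+1}$. So $D_k$ is the conditional expectation, given $U_{(k)}$, of $\Sigma_k-k\Sigma_{n+1}/(n+1)$. The latter is a weighted sum of independent centered exponentials whose squared weights total at most $k$. The inequalities of Jensen and of Marcinkiewicz and Zygmund give the bound.

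Let $\gamma=(\theta-1)/(2\theta)$ and
$$Z=\max_{0\le k\le n}\frac{(1+|D_k|+|D_{k+1}|)^2}{(k+1)^{1+\gamma}}.$$
Taking $j>1/\gamma$ gives $EZ^j\le C\sum_k(k+1)^{-j\gamma}\le C$, so $EZ\le C$.

If exactly $k$ observations are at most $y$, then $\hat F(y)=(k+1)/(n+1)$ and $U_{(k)}\le F(y)\le U_{(k+1)}$. Therefore
$$\chi(y)\le Z\,(n+1)^{\gamma-1}\hat F(y)^\gamma.$$
Let $x=R\hat s(w)$. Inequality (2.1) under $\hat\Gamma$ implies $(\mu w)^{-\theta}\ge\beta R\,\hat F(y)(x+y)^{-\theta}$. So $\hat F(y)\le C((x+y)/w)^\theta$, and at $y=\eta$ this gives $x+\eta\ge wn^{-1/\theta}/C$. Since $1-\theta+\theta\gamma=-\theta\gamma$,
$$T(x)\le CZn^{\gamma-1}w^{-\theta\gamma}(x+\eta)^{-\theta\gamma}\le CZ\,n^{-1/\theta}w^{1-\theta}.$$
Thus $ES\le Cn^{-1/\theta}$.

**Lower bound.** Let $b=\eta+n^{-1/\theta}$. The claimed rate is of order $b^{1-\theta}/n$. Suppose first that $b\le b_0$, for a small constant $b_0$. Put
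$$p_1=\Big(\frac{(R+1)b}{g\mu}\Big)^\theta,\qquad \Delta=(4np_1)^{-1/2}\le\tfrac12,\qquad p_2=(1+\Delta)p_1,$$
and take $b_0$ small enough that $p_2\le1/2$. Let $\Gamma_i=(1-p_i)\delta_1+p_i\delta_\eta$ and $c_i=c_{\Gamma_i}$. Let $Q_i=Q_{\Gamma_i,c_i}(1,\cdot)$, with minimizer $s_i$.

By (2.1), $\mu^{-\theta}\ge\beta Rp_i(Rs_i+\eta)^{-\theta}$, so $s_i\ge b$. Hence (2.1) is an equality. Since $c_i(Rs_i+1)\ge c_i(1)$,
$$1-\beta R\le(1-\beta R)\,c_i(1)^{-\theta}\le\beta Rp_i\big(\mu(Rs_i+\eta)\big)^{-\theta}.$$
Thus $s_i\le C_1b$ for a constant $C_1$. Reduce $b_0$ so that $(RC_1+1)b_0\le\mu/2$.

By (A.1), $Q_i''\asymp1+p_ib^{-\theta-1}\asymp1/b$ almost everywhere on $[b,C_1b]$. By Theorem 2.1, $c_2\le c_1$. So on the same interval,
$$Q_1'(s)-Q_2'(s)\ge\beta R\,\Delta p_1\big[(Rs+\eta)^{-\theta}-\mu^{-\theta}\big]\ge\Delta/C.$$
In particular $Q_1'(s_2)\ge\Delta/C$, and hence $s_2-s_1\ge\Delta b/C$. Strong convexity on $[s_1,s_2]$ and monotonicity outside it give, for every $s$,
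$$[Q_1(s)-Q_1(s_1)]+[Q_2(s)-Q_2(s_2)]\ge\frac{(s_2-s_1)^2}{Cb}\ge\frac{\Delta^2b}C\ge\frac{b^{1-\theta}}{Cn}.\tag{A.9}$$
A rule that saves $s$ at $w=1$ costs at least $Q_i(s)$ under $\Gamma_i$. Since $n(p_2-p_1)^2=p_1/4$, (3.1) and Lemma A.2 give the bound.

If $\eta\le b_0/2$, this covers all $n\ge n_0=\lceil(2/b_0)^\theta\rceil$. For smaller $n$, use $\mathcal R_n^*\ge\mathcal R^*_{n_0}$ and adjust the constant. ∎

### A.5 Proof of Theorem 5.1

In this proof constants may also depend on $r$. Choose $a\in(0,1)$ with $\beta Ra^{-\theta}>2$, and let $\Gamma_1=\frac12(\delta_a+\delta_1)$.

*Step 1: nearly optimal rules under $\Gamma_1$ have a high kink.* I claim there is $\epsilon>0$ such that
$$\sigma\in\Lambda_r,\quad L^{\rm ss}(\sigma,\Gamma_1)\le\epsilon\quad\Longrightarrow\quad s_\sigma(a+\epsilon)=0.\tag{A.10}$$
The loss is continuous on $\Lambda_r$, since the wealth recursions contract uniformly and consumption is at least $\rho a$. If the claim fails, compactness gives $\sigma\in\Lambda_r$ with zero loss and $ma\ge\sigma_0$, where $m=1-\sigma_1$.

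Hold the initial distribution $\pi_\sigma$ fixed and perturb the rule. If $\dot s_t$ is the right derivative of saving, the right derivative of the cost is
$$\sum_t\beta^tE\big[\dot s_t\,(c_t^{-\theta}-\beta Rc_{t+1}^{-\theta})\big].\tag{A.11}$$
Dominated convergence justifies this formula for both perturbations below.

If $m=0$, the consumer always consumes her income. Switch to the saving rule $h(w-a)_+$ for small $h>0$. Then $\dot s_t=(w_t-a)_+$, which is nonzero only when $c_t=w_t=1$. Since $\beta R\,Ey^{-\theta}>1$, (A.11) is negative.

If $m>0$, then $w_{t+1}-a\ge Rm(w_t-a)+y_{t+1}-a$. So stationary wealth exceeds $a$, and saving is positive, almost surely. Raise $\sigma_0$, which is feasible because $\sigma_0\le ma<1/R$. Then $\dot s_t=-\sum_{i=0}^t(Rm)^i$ is not random. By stationarity, (A.11) equals $(1-\beta R)\,E[c_0^{-\theta}]\sum_t\beta^t\dot s_t<0$.

Both cases contradict zero loss, which proves (A.10).

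*Step 2: such rules do badly when disasters are possible.* Let $\eta\le a/2$ and $\Gamma_2=(1-p)\Gamma_1+p\delta_\eta$, where $p=\lambda/\ell(\eta)$ and $\lambda$ is a constant chosen below. Suppose $s_\sigma(a+\epsilon)=0$.

Each income of at most $a$ lowers $(w-a-\epsilon)_+$ by at least $\epsilon$, or brings it to zero. Stationary wealth is at most $1/(1-r)$. So under $\Gamma_2$ the stationary probability of zero saving is at least $q=2^{-\lceil1/((1-r)\epsilon)\rceil}$. Consequently
$$Y:=\int\ell(c_\sigma(w))\,\pi_\sigma(dw)\ge qp\,\ell(\eta)=q\lambda,$$
and keeping $\sigma$ costs $Y/(1-\beta)$.

Compare the saving rule $(r/R)(w-a/2)_+$, which consumes at least $\min\{w,a/2\}$. Its expected cost at date 0 is at most $Y+\ell(a/2)$. At a later date $t$ it consumes at least $ra/2$, unless $w_{t-1}<a$ and $y_t=\eta$. That event has probability at most $p^2$, and on it consumption is at least $\eta$. So the total cost is at most $Y+C$, provided $p^2\ell(\eta)=\lambda^2/\ell(\eta)\le1$.

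The ratio of the two costs is then at most $(1-\beta)(1+C/(q\lambda))$. Fix $\lambda\ge1$ so large that this is at most $1-\beta/2$, and then take $\eta$ small. Together with (A.10), this shows that the losses of any $\sigma\in\Lambda_r$ under $\Gamma_1$ and $\Gamma_2$ sum to at least a positive constant.

The laws of the samples are within $np$ in total variation. So Lemma A.2 applies whenever $n\le\ell(\eta)/(2\lambda)$. ∎

### A.6 Proof of Theorem 5.2

Under $c_{\alpha,b}$, the quantity $w_t-b$ follows the wealth recursion of $c_\alpha$, starting from $1-b$. The resulting plan satisfies Lemma A.3 with $B=\ell(\rho b)$.

Given $\alpha\in\Lambda$, let $\alpha'=((1-b)\alpha_0,\alpha_1)$. With initial wealth $1-b$ and incomes $(1-b)y_t$, the rule $c_{\alpha'}$ consumes exactly $1-b$ times what $c_\alpha$ consumes in the original problem. Raising incomes to $y_t$ cannot lower consumption. Hence
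$$J(c_{\alpha',b},\Gamma)\le(1-b)^{1-\theta}J(\alpha,\Gamma).$$
So the best rule with minimum balance $b$ costs at most $Cb$ more than the linear benchmark. As in section A.3, the empirical minimizer has loss at most $C(b+\zeta)$. Finally, $E\zeta\le C\sqrt{b^{1-\theta}/n}\le Cb$. ∎

### A.7 Smooth distributions

Fix $n$ and $\eta>0$, and take the pair of distributions used in any of the three lower bounds. Replace each income $y$ by a normal variable with mean $y$ and variance $\tau^2$, conditioned to lie in $[\eta,1]$. The resulting distributions are smooth. The same kernel is applied to both, so the total variation distance between the samples does not increase.

The old and new incomes can be coupled with mean absolute difference $\xi$, where $\xi\to0$ as $\tau\to0$. For every rule that is linear or belongs to $\mathcal C$, both $c(w)$ and $R(w-c(w))$ have Lipschitz constant at most one, and $c(w)\ge\rho\eta$ for $w\ge\eta$. The coupled wealth levels at date $t$ thus differ by at most $t\xi$ in mean. Hence $J(c,w,\cdot)$ converges as $\tau\to0$, uniformly over these rules and over $w\ge\eta$.

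It follows that $V_\Gamma$, the functions $Q_i$ in (A.9), and $L^{\rm lin}$ on $\Lambda$ all converge uniformly. For $\sigma\in\Lambda_r$, the stationary wealth levels can be coupled with mean absolute difference at most $\xi/(1-r)$. Costs are uniformly Lipschitz in $w\ge\eta$, so $L^{\rm ss}$ also converges uniformly on $\Lambda_r$.

For small $\tau$, each lower bound on the sum of the two losses therefore holds with half its constant. Lemma A.2 completes the proofs of Theorems 4.1, 4.2 and 5.1. ∎
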